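# Counting Tuple Probabilities without Bézout's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dylla and Theobald classify the problem of learning tuple probabilities from labeled lineage formulas by its number of solutions. Their theorem is false as stated, so it cannot be proved at full strength. We give counterexamples and then recover all four cases under two changes, each of which is needed: the labels must be generic, and "common zeros" must be replaced by algebraic dependence. The bound on the number of solutions is unchanged, and its proof needs only a count of monomials and interpolation. Finally, we show what remains true for every consistent labeling, including the bound that Bézout's theorem would supply. No theorem of algebraic geometry or commutative algebra is used.

## 1. Introduction

A probabilistic database (PDB) derives the probabilities of query answers from those of its base tuples [7]. Dylla and Theobald [2] study the opposite direction, and their main theorem addresses how far the answers determine the tuples.

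**Problem Setting.** We are given $m$ Boolean formulas with prescribed probabilities, over tuples of which $n$ have unknown probabilities. This yields $m$ polynomial equations on the cube $[0,1]^n$. We ask when they have infinitely many solutions, and how many they can have otherwise.

**Related Techniques.** The argument in [2] compares $m$ with $n$ and invokes Bézout's theorem. Both tools concern complex solutions, and their conclusions can fail in the cube.

**Example 1.** Label $t_1\wedge t_2\wedge t_3$ with $1/8$ and $t_1\vee t_2\vee t_3$ with $7/8$. The unknown probabilities $x_1,x_2,x_3$ must satisfy
$$x_1x_2x_3=(1-x_1)(1-x_2)(1-x_3)=1/8 .$$
Hence $\prod_k x_k(1-x_k)=1/64$. Each factor lies in $[0,1/4]$, so the only solution is $(\frac12,\frac12,\frac12)$. Two labels thus determine three unknowns, although [2, Theorem 1] predicts infinitely many solutions. ⋄

**Contributions.**

- We show that no interpretation of "common zeros" makes the original theorem true (Section 4).
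- We give a short proof of a corrected theorem with the same four cases and the same bound (Section 5).
- We treat all consistent labelings by counting complex solutions, allowing singular zeros and surplus equations (Section 6).

## 2. Related Work

We review the closest proofs and the origin of the ideas used below.

**Learning in PDBs.** The problem, the four cases, and the use of degrees to bound the number of solutions come from [2]. The proof there cites Bézout's theorem without establishing its finiteness hypothesis, and it does not specify the reduction in the fourth case.

**Elementary Bézout Bounds.** The elementary treatment of algebraic dependence goes back to Perron [4]. Wooley [8] bounds the number of nonsingular zeros by counting monomials. In the exposition by Bafna, Sudan, Velusamy and Xiang [1], the count is followed by a generic change of coordinates and by Hensel lifting in a power series ring. Our Lemma 1 is their count, with arbitrary multipliers in place of the powers of one variable. We need neither of the later steps.

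Płoski and Sękalski [5] treat isolated zeros by combining Perron's theorem with commutative algebra. Sheshadri [6] reports a formalized multihomogeneous bound based on Hilbert functions. These works allow more general fields than we do. The authors of [1] ask whether Wooley's method extends to multiple zeros and to more equations than unknowns. Section 6 does this over $\mathbb C$, though without counting multiplicities.

**Classical Ingredients.** As facts about polynomial maps, our two theorems are classical, and our contribution is the short route to them. The link between dependence and the Jacobian is Jacobi's criterion, for which we include the usual argument. Lemma 2 is a case of Krull's height theorem. We prove it by adding $|z|^2$, as in the textbook proof of the maximum principle. The limit argument that follows it is a concrete form of the analytic independence of parameters. Removing equations by generic linear combinations is a device of Kronecker. The failure of Bézout's bound for finite real zero sets is noted by Fulton [3].

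## 3. Probabilistic Databases

In this section, we fix the notation, following [2, 7].

**Tuples and Lineage.** Each tuple $t$ of a finite set $\mathcal T$ is present independently with probability $p(t)$. A *lineage formula* $\phi$ is a Boolean formula over $\mathcal T$, and $T(\phi)$ is the set of tuples it mentions. The values $x_k=p(t_k)$ are unknown for the tuples in $\mathcal T_l=\{t_1,\dots,t_n\}$, where $n\ge1$. All other values are fixed.

**Marginals as Polynomials.** Summing over the satisfying assignments of $\phi$ gives
$$P(\phi)=\sum_{W\subseteq T(\phi),\ W\models\phi}\ \prod_{t\in W}p(t)\prod_{t\in T(\phi)\setminus W}(1-p(t)).$$
Each summand has $|T(\phi)\cap\mathcal T_l|$ nonconstant factors, all of degree one. Thus $P(\phi)$ is a real polynomial in $x=(x_1,\dots,x_n)$ of degree at most $|T(\phi)\cap\mathcal T_l|$.

## 4. Learning Problem

We now state the problem and examine the original classification.

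**Definition 1.** An *instance* is a list of labels $(\phi_1,l_1),\dots,(\phi_m,l_m)$ with $l_i\in[0,1]$. As in [2], repetitions are allowed. We write
$$F_i=P(\phi_i),\qquad f_i=F_i-l_i,\qquad d_i=|T(\phi_i)\cap\mathcal T_l|,$$
and let $F$, $f$, $l$ denote the corresponding vectors. The *solution set* is $S=\{x\in[0,1]^n: F(x)=l\}$. The labeling is *consistent* if $S\ne\emptyset$.

For consistent labelings, [2, Theorem 1] makes four assertions:

1. $S$ is infinite when $m<n$.
2. $S$ is infinite when $m=n$ and the $f_i$ have "common zeros".
3. $|S|\le\prod_i d_i$ when $m=n$ and they have none.
4. When $m>n$ they have common zeros, and an earlier case takes over.

Taken literally, every solution is a common zero, which would make Case 3 vacuous. The proof in [2] uses the phrase to mean that a single substitution $x_k=c$ annihilates two of the $f_i$. We call this the *substitution reading*.

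**Proposition 1.**

- (a) *Case 1 is false.*
- (b) *Cases 2 and 3 cannot both hold, whatever "common zeros" means.*
- (c) *Under the substitution reading, each of Cases 2, 3 and 4 is false.*

*Proof.* Example 1 proves (a).

For (b), take $m=n=4$, with the parity label $(t_1\oplus t_2\oplus t_3,1)$ and three copies of $(t_4,\frac12)$. The parity label says that
$$(1-2x_1)(1-2x_2)(1-2x_3)=-1.$$
In the cube, this holds exactly when $(x_1,x_2,x_3)$ is a $0/1$ vector of odd weight. So $|S|=4$, which is finite and exceeds $\prod_i d_i=3$.

For (c), the same instance refutes Case 2. The labels
$$(t_1\wedge t_2,\tfrac14),\quad(t_3,\tfrac12),\quad(t_1\wedge t_2\wedge t_3,\tfrac18)\tag{1}$$
refute Case 3. Indeed, no substitution annihilates $f_1$ or $f_3$, yet $(s,\frac1{4s},\frac12)\in S$ for all $s\in[\frac14,1]$. Finally, $(t_1,\frac12)$, $(t_2,\frac12)$, $(t_1\wedge t_2,\frac14)$ refute Case 4, since each substitution annihilates at most one of the three polynomials. ∎

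## 5. Classifying the Learning Problem

In this section, we repair the statement and prove it. We begin with the two changes.

**Definition 2.** Polynomials $g_1,\dots,g_m$ are *(algebraically) dependent* if $Q(g_1,\dots,g_m)=0$ for some nonzero polynomial $Q$. Otherwise they are *independent*.

Shifting the arguments of $Q$ shows that the $f_i$ are dependent exactly when the $F_i$ are.

**Definition 3.** Fix the formulas and the known probabilities. A statement holds for *generic consistent labelings* if there is a nonzero real polynomial $E$ such that it holds for $l=F(q)$ whenever $q\in[0,1]^n$ and $E(q)\neq0$.

Every consistent labeling has the form $F(q)$, and the excluded points $q$ form a set of measure zero.

We use interpolation in the following form. For distinct points $a_0,\dots,a_\Delta$, there are *Lagrange polynomials* $h_0,\dots,h_\Delta$ of degree at most $\Delta$ with $h_j(a_j)=1$ and $h_j(a_k)=0$ for $k\ne j$. To obtain $h_j$, multiply, over all $k\ne j$, an affine function that is $1$ at $a_j$ and $0$ at $a_k$.

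Our main tool is the following count, valid over both $\mathbb R$ and $\mathbb C$.

**Lemma 1.** *Let $g=(g_1,\dots,g_n)$ be polynomials in $n$ variables with $\deg g_i\le e_i$, where the $e_i$ are positive integers, and put $\Delta=\prod_i e_i$. For any polynomials $h_0,\dots,h_\Delta$ in the same variables, there are polynomials $Q_0,\dots,Q_\Delta$, not all zero, with*
$$\sum_{j=0}^{\Delta}Q_j(g)\,h_j=0.\tag{2}$$
*In particular, any $n+1$ polynomials in $n$ variables are dependent.*

*Proof.* Let $A=\{\alpha\in\mathbb Z_{\ge0}^n:\sum_i e_i\alpha_i\le D\}$. The map $\beta\mapsto(\lfloor\beta_i/e_i\rfloor)_i$ sends the $\binom{D+n}{n}$ vectors $\beta\in\mathbb Z_{\ge0}^n$ with $\sum_i\beta_i\le D$ into $A$, and it is at most $\Delta$-to-one. So the family of products $g^\alpha h_j$, indexed by $\alpha\in A$ and $0\le j\le\Delta$, has at least $(1+\frac1\Delta)\binom{D+n}{n}$ members.

If $c$ bounds the degrees of the $h_j$, these products lie in a space of dimension $\binom{D+c+n}{n}$. The ratio of the two binomial coefficients tends to $1$ as $D\to\infty$. For large $D$ the family is therefore linearly dependent, which gives (2). For the last assertion, take $h_j=g_{n+1}^{\,j}$. ∎

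**Theorem 1.** *For generic consistent labelings, the following hold.*

1. *If $m<n$, then $S$ is infinite.*
2. *If $m=n$ and the $f_i$ are dependent, then $S$ is infinite.*
3. *If $m=n$ and the $f_i$ are independent, then $|S|\le\prod_i d_i$.*
4. *If $m>n$, then the $f_i$ are dependent. Moreover, there are $n$ labels such that $S$ satisfies the conclusion which Case 2 or Case 3 gives for those labels.*

*Proof.* View $J=(\partial F_i/\partial x_k)$ as an $m\times n$ matrix over the field $\mathbb R(x)$.

*Case 1.* We show that $S$ is infinite whenever $\operatorname{rank}J<n$. Clearing denominators in a kernel vector gives a nonzero polynomial vector $V$ with $JV=0$. Put $E=|V|^2\prod_k x_k(1-x_k)$, and let $E(q)\ne0$. By local existence for differential equations, there is a curve with $\gamma(0)=q$ and $\gamma'=V(\gamma)$. It is nonconstant, it stays in the cube for a short time, and $(F\circ\gamma)'=(JV)(\gamma)=0$. Hence $S$ contains an arc.

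*Case 2.* Take a nonzero $Q$ of least degree with $Q(F)=0$. It is nonconstant, so by minimality $(\nabla Q)(F)$ is a nonzero row vector. The chain rule gives $(\nabla Q)(F)\,J=0$. Thus $\operatorname{rank}J<n$, and the previous argument applies.

*Case 3.* Independent polynomials are nonconstant, so all $d_i\ge1$. Let $\Delta=\prod_i d_i$. For each choice of $\Delta+1$ monomials $h_0,\dots,h_\Delta$ of degree at most $\Delta$, fix a relation (2) with $g=F$ and one nonzero $Q_j$ in it. By independence, $Q_j(F)\ne0$. Let $E$ be the product of these finitely many polynomials $Q_j(F)$.

Suppose $E(q)\ne0$. Since $F$ equals $l=F(q)$ on $S$, each relation restricts to a nontrivial linear relation $\sum_jQ_j(l)h_j=0$ on $S$. So the polynomials of degree at most $\Delta$ induce a space of functions on $S$ of dimension at most $\Delta$. If $S$ had $\Delta+1$ points, their Lagrange polynomials would give $\Delta+1$ linearly independent functions in this space. Hence $|S|\le\Delta$.

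*Case 4.* Dependence follows from Lemma 1. Choose $n$ rows of $J$ that span its row space. If their polynomials are dependent, the argument of Case 2 gives $\operatorname{rank}J<n$, so $S$ is infinite. Otherwise, Case 3 bounds the solution set of these $n$ labels, which contains $S$. ∎

**Example 2.** We go through the four cases.

1. For the formulas of Example 1, we may take $V=\nabla F_1\times\nabla F_2$. This vector vanishes at $(\frac12,\frac12,\frac12)$, so the labeling of that example is excluded.
2. The formulas in (1) satisfy $F_3=F_1F_2$, so they now fall under Case 2.
3. For $t_1\wedge t_2$ and $t_1\vee t_2$, we have $\det J=x_2-x_1\neq0$, so the polynomials are independent. The solutions are $(q_1,q_2)$ and $(q_2,q_1)$, within the bound of $4$.
4. If we add the formula $t_1$ to these two, then selecting $t_1$ and $t_1\wedge t_2$ gives the bound $2$. ⋄

**Discussion.** Neither change suffices alone. Genericity is needed by Proposition 1(a) and (b). The substitution reading has to go because the formulas in (1) violate Case 3 under that reading for every $q\in(0,1)^3$.

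## 6. Extension to All Labelings

Labels such as $0$ and $1$ are typically not generic. To cover them, we pass to the set that Bézout's theorem counts,
$$Z=\{z\in\mathbb C^n: f(z)=0\},\qquad S=Z\cap[0,1]^n .$$
Isolated points refer to the Euclidean topology. We need one more lemma.

**Lemma 2.** *Fewer than $n$ polynomials have no isolated common zero in $\mathbb C^n$.*

*Proof.* Let $g$ be the vector of polynomials. Suppose, after a translation, that $0$ is its only zero in a closed ball centered at $0$. For large $\lambda$, the function
$$u(z)=|z|^2-\lambda|g(z)|^2$$
is negative on the boundary sphere. Since $u(0)=0$, its maximum on the ball is attained at an interior point $w$.

The Jacobian of $g$ at $w$ has fewer rows than columns, so its kernel contains a unit vector $v$. Thus $g(w+sv)=g(w)+s^2b+O(|s|^3)$ for some vector $b$ and small $s\in\mathbb C$. Consequently, for some constants $c_1,c_2$,
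$$u(w+sv)=u(w)+|s|^2+\operatorname{Re}(c_1s+c_2s^2)+O(|s|^3).$$
The average over the four values $s=\pm\varepsilon,\ \pm\varepsilon\sqrt{-1}$ is $u(w)+\varepsilon^2+O(\varepsilon^3)$. This exceeds $u(w)$ for small $\varepsilon>0$, a contradiction. ∎

**Theorem 2.** *For every consistent labeling, the following hold.*

1. *If $m<n$, then $Z$ has no isolated point, and hence is infinite.*
2. *If $m=n$, and either the $f_i$ are dependent or two of them share a factor that vanishes at a point of $Z$, then $Z$ is infinite.*
3. *If $m=n$, then $Z$ has at most $\prod_i d_i$ isolated points. In particular, $|S|\le\prod_i d_i$ whenever $Z$ is finite.*
4. *If $m>n$ and $d_1\ge\dots\ge d_m$, then there are $n$ linear combinations of the $f_i$, of degrees at most $d_1,\dots,d_n$, whose zero set agrees with $Z$ on a neighborhood of $Z$. Hence $Z$ has at most $d_1\cdots d_n$ isolated points.*

*Proof.* We use only that $\deg f_i\le d_i$ and $Z\ne\emptyset$. Case 1 is Lemma 2. For the other cases, given $v\in\mathbb C^m$ with $v_m\ne0$, consider the $m-1$ polynomials
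$$f_i-(v_i/v_m)f_m\qquad(i<m).\tag{3}$$
They vanish on $Z$. At each of their common zeros $z$ we have $f(z)=sv$, where $s=f_m(z)/v_m$.

*Case 3.* If some $d_i=0$, then $f_i=0$ by consistency, and Lemma 2 leaves no isolated points. Otherwise, let $\Delta=\prod_i d_i$ and suppose that $a_0,\dots,a_\Delta$ are distinct isolated points of $Z$. Lemma 1, applied to their Lagrange polynomials, gives
$$\sum_jQ_j(f)\,h_j=0 .\tag{4}$$
Let $k$ be the least degree of a monomial occurring in any $Q_j$, and let $H_j$ be the homogeneous part of $Q_j$ of degree $k$. Renumber so that $H_0\ne0$, and choose $v$ with $v_nH_0(v)\ne0$.

By Lemma 2, the system (3) has a sequence of zeros $z\ne a_0$ tending to $a_0$. Along it, $f(z)=sv$ with $s\to0$. Eventually $s\ne0$, because $a_0$ is isolated in $Z$. Evaluating (4) at $z$, dividing by $s^k$ and passing to the limit gives
$$0=\sum_jH_j(v)\,h_j(a_0)=H_0(v),$$
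a contradiction.

*Case 2.* Suppose that $Q(f)=0$ with $Q\ne0$, and choose $v$ with $v_mQ(v)\ne0$. The nonzero univariate polynomial $s\mapsto Q(sv)$ has no root with $0<|s|<\delta$, for some $\delta>0$. Every zero $z$ of (3) satisfies $Q(sv)=Q(f(z))=0$. So on the neighborhood $\{|f_m|<\delta|v_m|\}$ of $Z$, the zeros of (3) are exactly the points of $Z$. Since $m-1<n$, Lemma 2 shows that $Z$ is infinite.

Suppose instead that $f_1$ and $f_2$, say, share a factor $r$ that vanishes at $a\in Z$. Following the idea in [2], consider the $n-1$ polynomials $r,f_3,\dots,f_n$. Their zero set contains $a$, lies in $Z$, and is infinite by Lemma 2.

*Case 4.* The $f_i$ are dependent by Lemma 1. As in Case 2, we can replace them by a system (3) without changing the zero set near $Z$. Since $d_m\le d_i$, the degree bounds are preserved. We repeat this until $n$ polynomials remain. Isolated points of $Z$ stay isolated at every step, so Case 3 gives the bound. ∎

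## 7. Conclusions

The classification in [2] is false for arbitrary consistent labelings. All four cases hold in the cube for generic labelings, once algebraic dependence replaces common zeros. For arbitrary labelings, the product bound holds for the isolated complex solutions. Both bounds come from one count of monomials. We do not classify the solutions in the cube for exceptional labelings with infinite $Z$, where Proposition 1 shows that even a finite $S$ can exceed the product bound.
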